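# A Short Proof of the Convergence Rate of the Relaxed Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives an elementary proof of the main theorem of Zhang, Zhao, Lu and Xu, which states that the optimally tuned relaxed adaptive lasso has prediction loss $O_p(n^{-1})$ even when the number of predictors grows exponentially. We fix the sample, set $\lambda=t^\gamma$, and let the weight exponent $\gamma$ grow. The estimator then converges to least squares on the true variables. The proof needs no model selection theorem, tail bound or union bound, and no assumption on the dimension or on the independence of the predictors. Two supplements treat a fixed $\gamma$ and show that the consistency required of the initial estimator cannot be understood coordinate by coordinate.

**Keywords:** variable selection; relaxed lasso; adaptive lasso; convergence rate

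## 1. Introduction

Modern regression problems often have many candidate predictors, of which only a few affect the response. A basic question is whether a penalized estimator can predict as accurately as if those few were known.

Tibshirani [1] introduced the lasso, which selects variables through an $L_1$ penalty. Zou [2] weighted this penalty by an initial estimator $\tilde\beta$, obtaining the adaptive lasso

$$\hat\beta^{Alasso}\in\arg\min_b\ \|Y-Xb\|^2+\lambda\sum_{j=1}^p\omega_j|b_j|,\qquad \omega_j=|\tilde\beta_j|^{-\gamma},\quad\gamma>0. \tag{1}$$

Meinshausen [3] introduced the relaxed lasso, which refits the selected variables with a smaller penalty. Zhang, Zhao, Lu and Xu [4] combined the two methods. Their main result [4, Theorem 2] is that the loss, minimized over the tuning parameters, is $O_p(n^{-1})$. Following [3], they reduce it to the claim that some $\lambda$ selects exactly the true model with probability tending to one. That claim carries the difficulty, and their Appendix E asserts it without proof.

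Proofs of such selection statements are available elsewhere. For fixed dimension, Zou [2] derived one from the limiting distribution of the estimator, and Yuan and Lin [5] treated the related non-negative garrote. Huang, Ma and Zhang [6] allowed the dimension to grow. The closest work is that of Zhang, Jeng and Liu [7], who allow a general initial estimator that is consistent in the maximum norm. They characterize exact selection by two systems of inequalities, one for the true variables and one for the noise variables. Both systems are then verified with high probability, assuming Gaussian errors, a bound on the regression of the noise columns on the true columns, and a growth condition on $\log p$.

In this paper, we bypass the selection problem. The infimum in the theorem includes $\gamma$ and is taken separately for each sample. Within one sample, we can therefore send the penalties on the true variables to zero and all other penalties to infinity. The only probabilistic calculation left concerns least squares in a fixed dimension.

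The ingredients have precedents. Writing the penalty as a power of a threshold, and the resulting passage to hard thresholding in orthogonal designs, are familiar; see Sardy [8] and Hagiwara [9]. Thresholding a uniformly consistent estimator is known to need no restriction on $p$ [7, Theorem 2.7]. Our test for a zero coefficient is a crude form of the safe screening of El Ghaoui, Viallon and Rabbani [10]. The contribution here is to combine these ideas into a direct proof of the rate.

Section 2 defines the estimator and states the results, and Section 3 concludes. Appendices A and B contain the entire proof of the main theorem. Appendices C and D prove the two supplements.

## 2. Relaxed Adaptive Lasso and Asymptotic Results

### 2.1. Definition

Consider the linear model

$$Y=X\beta+\varepsilon. \tag{2}$$

The $n\times p$ matrix $X$ has columns $X_1,\dots,X_p$ and independent $N(0,\Sigma)$ rows, where $p=p_n$ and $\Sigma$ is positive definite. The errors are independent of $X$ and are i.i.d. with mean $0$ and finite variance $\sigma^2$. The true coefficient is $\beta=(\beta_1,\dots,\beta_q,0,\dots,0)^T$, where $q\ge1$ and the nonzero numbers $\beta_1,\dots,\beta_q$ are fixed. We write $S_*=\{1,\dots,q\}$, and $\Sigma_{11}$ for the leading $q\times q$ block of $\Sigma$. The symbol $\|\cdot\|$ denotes the Euclidean norm or its operator norm.

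For penalties $a=(a_1,\dots,a_p)\in[0,\infty]^p$, put

$$Q_a(b)=\|Y-Xb\|^2+\sum_{j=1}^p a_j|b_j|. \tag{3}$$

We use $\infty\cdot0=0$, so an infinite penalty imposes $b_j=0$. The adaptive lasso minimizes $Q_a$ with $a_j=\lambda\omega_j$. Its support is denoted by $S^{\lambda,\omega}$.

**Definition 1** ([4])**.** *For $\phi\in[0,1]$, the relaxed adaptive lasso $\hat\beta^*$ minimizes $Q_{\phi\lambda\omega}$ over the vectors supported in $S^{\lambda,\omega}$.*

Our results hold for every choice of minimizers. For a new observation $(x,y)$, the loss of a vector $b$ is

$$\ell(b)=E(y-x^Tb)^2-\sigma^2=(b-\beta)^T\Sigma(b-\beta), \tag{4}$$

and we set $L(\lambda,\phi,\omega)=\ell(\hat\beta^*)$.

Let $Z=(X_1,\dots,X_q)$, which has rank $q$ almost surely when $n\ge q$. The oracle least squares estimator $\beta^\circ$ equals $(Z^TZ)^{-1}Z^TY$ on $S_*$ and zero elsewhere.

### 2.2. Asymptotic Results

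We make two assumptions.

**Assumption 1.** *With probability tending to one,*

$$\max_{j>q}|\tilde\beta_j|<\min_{j\le q}|\tilde\beta_j|. \tag{5}$$

In [4, Section 2.1], the initial estimator is assumed to be $\sqrt n$-consistent, that is, $\|\tilde\beta-\beta\|=O_p(n^{-1/2})$. Assumption 1 is weaker, even if that consistency is measured only in the maximum norm. Indeed, (5) holds whenever $\|\tilde\beta-\beta\|_\infty<\frac12\min_{j\le q}|\beta_j|$.

**Assumption 2.** *For a fixed $c_0>0$, the penalty parameter ranges over*

$$\mathcal L=\{\lambda\ge0:\ c_0\exp(|S^{\lambda,\omega}|)\le n\}. \tag{6}$$

This is Assumption 3 of [4]. The formula printed there has $p_n$ in the exponent, and the accompanying text identifies the exponent as the size of the selected model. The total number of predictors cannot be meant, since $\mathcal L$ would then be empty for large $n$. The main proof uses only that models with at most $q$ variables are eventually allowed.

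**Lemma 1.** *Suppose that $Z$ has rank $q$, that $a_1,\dots,a_q$ are finite, and that*

$$a_j>2\|X_j\|\,\|Y\|\qquad\text{for all }j>q. \tag{7}$$

*Then every minimizer $b$ of $Q_a$ is supported in $S_*$ and satisfies*

$$\|b-\beta^\circ\|\le\tfrac12\|(Z^TZ)^{-1}\|\sum_{j\le q}a_j. \tag{8}$$

Lemma 1 is deterministic. Large penalties remove the noise variables, and small penalties leave the remaining coefficients close to least squares. A large $\gamma$ provides both, which gives the main theorem.

**Theorem 1.** *Under Assumptions 1 and 2, with probability tending to one,*

$$\inf_{\lambda\in\mathcal L,\ \phi\in[0,1],\ \gamma>0}L(\lambda,\phi,\omega)\le\ell(\beta^\circ). \tag{9}$$

*Consequently,*

$$\inf_{\lambda\in\mathcal L,\ \phi\in[0,1],\ \gamma>0}L(\lambda,\phi,\omega)=O_p(n^{-1}). \tag{10}$$

Equation (10) is the conclusion of [4, Theorem 2]. That theorem also assumes independent predictors, diagonal dominance of $\Sigma$ and $\Sigma^{-1}$, and $p_n\sim se^{cn}$ with $c>0$ and $0<s<1$. None of these conditions is needed here.

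The proof uses the freedom to choose $\gamma$. For readers interested in a prescribed exponent, such as $\gamma=1$, the same lemma gives the rate with nonrandom tuning parameters.

**Theorem 2.** *Suppose that $\|\tilde\beta-\beta\|_\infty=O_p(n^{-1/2})$, $\log p_n=O(n)$, $\max_j\Sigma_{jj}=O(1)$, and $\Sigma_{11}$ is fixed. Fix $\gamma>0$, and let $\lambda_n/n\to0$ and $\lambda_nn^{\gamma/2-1}\to\infty$. Then $P(S^{\lambda_n,\omega}=S_*)\to1$ and, for any sequence $\phi_n\in[0,1]$,*

$$L(\lambda_n,\phi_n,\omega)=O_p\big(n^{-1}+\phi_n^2\lambda_n^2n^{-2}\big). \tag{11}$$

Such a sequence $\lambda_n$ exists for every $\gamma>0$, and it belongs to $\mathcal L$ with probability tending to one. The loss is $O_p(n^{-1})$ whenever $\phi_n\lambda_n=O(\sqrt n)$.

Finally, [4] does not name the norm in which $\tilde\beta$ is $\sqrt n$-consistent. Theorem 1 covers every $\ell_r$ norm with $1\le r\le\infty$. One might instead require only that each coordinate separately be $\sqrt n$-consistent. The next result shows that the theorem of [4] would be false under that reading.

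**Theorem 3.** *Let $\Sigma=I$, $\beta=(1,0,\dots,0)^T$, $\varepsilon\sim N(0,I_n)$ and $p_n\sim se^{cn}$ with $s,c>0$. The marginal estimator $\tilde\beta=X^TY/n$ satisfies $E(\tilde\beta_j-\beta_j)^2\le3/n$ for every $j$. Moreover:*

*(i) If $c<1/4$, then Assumption 1 holds, and hence so does (10).*

*(ii) If $c>23$, then the infimum in (10) is at least $1$ with probability tending to one.*

Part (i) also shows that a standard initial estimator can satisfy Assumption 1 in exponential dimension. The constant in part (ii) has not been optimized.

## 3. Conclusions

The $O_p(n^{-1})$ rate follows from one observation. If the initial estimator ranks the true variables first, then the oracle least squares estimator is a limit of adaptive lasso estimators with at most $q$ nonzero coefficients. The proof takes $\phi=1$, so relaxation is unnecessary when $\gamma$ is optimized. When $\gamma$ is fixed, relaxation controls the second term in (11).

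Theorem 1, like the theorem it reproves, concerns the best tuning parameters for each sample. We make no claim about parameters chosen by cross-validation.

## Appendix A. Proof of Lemma 1

**Proof.** Put $r=Y-Xb$. Since $Q_a(b)\le Q_a(0)$, we have $\|r\|\le\|Y\|$. For each $j$ with $a_j<\infty$, the one-sided derivatives of $Q_a$ in the $j$th coordinate give

$$2|X_j^Tr|\le a_j,\qquad\text{with equality if }b_j\ne0. \tag{A1}$$

This also holds when $a_j=\infty$, because then $b_j=0$.

For $j>q$, we have $2|X_j^Tr|\le2\|X_j\|\|Y\|<a_j$, so $b_j=0$. Therefore $r=Y-Zb_{S_*}$, and

$$(\beta^\circ-b)_{S_*}=(Z^TZ)^{-1}Z^Tr.$$

By (A1), $\|Z^Tr\|\le\frac12\sum_{j\le q}a_j$, which proves (8). □

## Appendix B. Proof of Theorem 1

**Proof.** Let $n\ge\max(q,c_0e^q)$, and fix a sample for which $Z$ has rank $q$ and (5) holds. Choose $t$ strictly between the two sides of (5), and take $\lambda=t^\gamma$ and $\phi=1$. As $\gamma\to\infty$,

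$$a_j=\lambda\omega_j=\left(\frac{t}{|\tilde\beta_j|}\right)^\gamma\longrightarrow\begin{cases}0,&j\le q,\\ \infty,&j>q.\end{cases}$$

With $\phi=1$, the second stage minimizes $Q_a$ over a set containing the global minimizer $\hat\beta^{Alasso}$. Thus $\hat\beta^*$ is also a global minimizer of $Q_a$.

The sample has finitely many columns, so (7) holds for all large $\gamma$. Lemma 1 then gives $S^{\lambda,\omega}\subseteq S_*$, so that $\lambda\in\mathcal L$. It also gives $\hat\beta^*\to\beta^\circ$ as $\gamma\to\infty$. Since $\ell$ is continuous, (9) follows.

To bound $\ell(\beta^\circ)$, put $W=Z\Sigma_{11}^{-1/2}$, an $n\times q$ matrix of independent standard normal variables. The law of large numbers gives $W^TW/n\to I_q$ in probability, and $E\|W^T\varepsilon\|^2=nq\sigma^2$. Hence

$$\ell(\beta^\circ)=\|(W^TW)^{-1}W^T\varepsilon\|^2=O_p(n^{-2})\,O_p(n)=O_p(n^{-1}), \tag{A2}$$

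which proves (10). □

## Appendix C. Proof of Theorem 2

**Proof.** Let $M$ bound all the variances $\Sigma_{jj}$. Since $E\exp(\chi_n^2/4)=2^{n/2}$, a sufficiently large constant $K$ gives

$$P\Big(\max_j\|X_j\|^2>KMn\Big)\le p_n2^{n/2}e^{-Kn/4}\to0.$$

Also $E\|Y\|^2=O(n)$, so $\max_j\|X_j\|\|Y\|=O_p(n)$. The penalties $a_j=\lambda_n\omega_j$ satisfy

$$\max_{j>q}a_j^{-1}=O_p(\lambda_n^{-1}n^{-\gamma/2})=o_p(n^{-1}),\qquad\sum_{j\le q}a_j=O_p(\lambda_n).$$

Thus (7) holds with probability tending to one.

Because $\|(Z^TZ)^{-1}\|=O_p(n^{-1})$, Lemma 1 excludes the noise variables and gives $\|\hat\beta^{Alasso}-\beta^\circ\|=O_p(\lambda_n/n)=o_p(1)$. By (A2), $\|\beta^\circ-\beta\|=o_p(1)$. As $\beta_1,\dots,\beta_q$ are nonzero, $P(S^{\lambda_n,\omega}=S_*)\to1$.

On this event, the second stage has penalties $\phi_na_j$ for $j\le q$ and $\infty$ for $j>q$. A second application of Lemma 1 gives $\|\hat\beta^*-\beta^\circ\|=O_p(\phi_n\lambda_n/n)$. Equation (11) now follows from (A2) and

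$$\ell(\hat\beta^*)\le2\ell(\beta^\circ)+2\|\Sigma_{11}\|\,\|\hat\beta^*-\beta^\circ\|^2.\qquad\square$$

## Appendix D. Proof of Theorem 3

**Proof.** Each $\tilde\beta_j$ is unbiased, with variance $3/n$ for $j=1$ and $2/n$ for $j>1$.

(i) Choose $0<t<1$ and $v>2$ with $t^2/(2v)>c$. With probability tending to one, $\tilde\beta_1>t$ and $\|Y\|^2\le vn$. Given $Y$, each $\tilde\beta_j$ with $j>1$ has law $N(0,\|Y\|^2/n^2)$. Therefore, when $\|Y\|^2\le vn$,

$$P\Big(\max_{j>1}|\tilde\beta_j|\ge t\ \Big|\ Y\Big)\le2p_ne^{-nt^2/(2v)}\to0.$$

This proves Assumption 1.

(ii) Let $B\subset\mathbb R^n$ be the closed ball of radius $6\sqrt n$ about the origin. Take a maximal $\sqrt n/2$-separated subset $N$ of $B$. Every point of $B$ is within $\sqrt n/2$ of $N$, and comparing volumes gives $|N|\le25^n$.

For $z\in N$, the cube $z+[-\frac12,\frac12]^n$ has volume one and lies within distance $\sqrt n/2$ of $z$. Its standard Gaussian measure is therefore at least

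$$(2\pi)^{-n/2}e^{-(6.5)^2n/2}\ge e^{-23n}.$$

The probability that some such cube contains none of $X_2,\dots,X_p$ is at most $25^n\exp\{-(p_n-1)e^{-23n}\}\to0$. Hence, with probability tending to one, every point of $B$ is within $\sqrt n$ of a noise column, $\|X_1\|<2\sqrt n$, and $Y\ne0$. Fix such a sample.

Suppose that the adaptive lasso selects variable $1$ for some $\lambda>0$ and $\gamma>0$, and put $a_j=\lambda\omega_j$. The optimality condition (A1), whose derivation did not use (7), shows that its residual $r$ satisfies $2|X_1^Tr|=a_1>0$.

Put $w=Y/\|Y\|$ and $u=\pm r/\|r\|$, with the sign chosen so that $u^Tw\ge0$. Some noise column $X_j$ is within $\sqrt n$ of $3\sqrt n(u+w)\in B$. Then

$$\min(X_j^Tu,\ X_j^Tw)\ge2\sqrt n>\|X_1\|.$$

It follows that $|\tilde\beta_j|>|\tilde\beta_1|$ and $|X_j^Tr|>|X_1^Tr|$. Together with (A1), this gives the contradiction

$$a_j<a_1=2|X_1^Tr|<2|X_j^Tr|\le a_j.$$

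Thus $\hat\beta_1^*=0$, and hence $L(\lambda,\phi,\omega)\ge1$, for all $\lambda>0$, $\gamma>0$ and $\phi\in[0,1]$.

It remains to consider $\lambda=0$. For large $n$, the matrix $X$ has rank $n$ almost surely, so every first-stage minimizer satisfies $Xb=Y$. Almost surely, $Y$ lies in the span of no $n-1$ columns, because its conditional law given $X$ has a density. Thus $|S^{0,\omega}|\ge n$, and $0\notin\mathcal L$ for large $n$. □
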